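# $C^{1,\omega(\cdot)}$-regularity and Lipschitz-like subdifferentials: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani, Thibault and Zagrodny proved that a function whose subdifferential has the Aubin property with modulus $\omega$ is of class $C^{1,\omega(\cdot)}$, provided that it is essentially directionally smooth, or else subregular and subdifferentially continuous. We replace these assumptions by a necessary and sufficient condition. Let $f$ be lower semicontinuous on a Banach space, and let $\partial f$ be included in the Clarke subdifferential and obey the fuzzy minimization rule. Under the Aubin property at $(a,a^*)$, the function is $C^{1,\omega(\cdot)}$ near $a$ if and only if $a^*$ is a Fréchet subgradient at $a$ and $f$ has Dini subgradients on a nonmeagre part of every nonempty open set near $a$. For the Fréchet subdifferential, all assumptions on $f$ can be dropped exactly when the space is Asplund. For the limiting subdifferential on $\mathbb R^n$, the Aubin property at a Fréchet subgradient forces either smoothness or a graph of positive $(n+1)$-dimensional measure. We also extend the selection theorem of the same authors, and characterize the $C^1$ functions among all functions whose Dini subdifferential has a continuous selection.

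## 1. *Introduction*

Let $f$ be a lower semicontinuous (lsc) function on an open subset of a Banach space $X$, and let $a^*\in\partial f(a)$. Let $\omega:[0,+\infty[\to[0,+\infty[$ be continuous at $0$ with $\omega(0)=0$. The subdifferential has the *$\omega$-Aubin property* at $(a,a^*)$ if, for some $\rho>0$,
$$\partial f(x)\cap B(a^*,\rho)\subset\partial f(y)+\omega(\|x-y\|)\mathbb B_{X^*}\quad\text{for all }x,y\text{ near }a.\tag{1.1}$$

For convex functions, (1.1) forces differentiability, by Kenderov's work on monotone mappings [10]. For linear $\omega$, Levy and Poliquin [12] obtained $C^{1,1}$-regularity of prox-regular, subdifferentially continuous functions on $\mathbb R^n$. Bačák, Borwein, Eberhard and Mordukhovich [1] did so in Hilbert spaces.

The most general results we know are those of Jourani, Thibault and Zagrodny [9]. In any Banach space, and for presubdifferentials included in the Clarke one, they derive $C^{1,\omega(\cdot)}$-regularity from (1.1) for two classes. The first consists of the essentially directionally smooth (eds) functions of [20], for which a suitable selection of $\partial f$ already suffices [9, Theorem 4.2 and Corollary 4.6]. The second consists of the $\partial^{1,\varphi(\cdot)}$-subregular, subdifferentially continuous functions [9, Theorem 5.1]. Some assumption is needed, since a Lipschitz function on $\mathbb R$ may have the constant Clarke subdifferential $[-1,1]$; see [17].

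Our main purpose is to identify the exact assumption. We consider subdifferentials that are included in the Clarke one and satisfy the fuzzy minimization rule. Theorem 3.1 shows that, under (1.1), $f$ is $C^{1,\omega(\cdot)}$ near $a$ if and only if

* $a^*$ is a Fréchet subgradient at the single point $a$, and
* $f$ has some Dini subgradient at each point of a set that is nonmeagre in every nonempty open set near $a$.

Neither a uniform inequality nor subdifferential continuity is assumed. Neither condition can be removed in general, although the first is superfluous when $\partial f$ has convex values. For the Fréchet subdifferential on an Asplund space both hold automatically, so (1.1) alone gives the conclusion. This fails in every other Banach space. Theorem 3.2 gives a version for enlarged inclusions, with optimal constants.

Our second purpose concerns selections. Theorem 4.1 extends [9, Theorem 4.2] to a larger class, which contains all continuous functions when Dini subgradients are selected outside a countable set. Theorem 4.2 treats arbitrary functions whose Dini subdifferential has a continuous selection on the whole open set. Such a function is $C^1$ if and only if none of its Clarke subdifferentials contains a half-line.

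Finally, let $X=\mathbb R^n$, let $\partial$ be the limiting subdifferential, and let (1.1) hold with linear $\omega$ at a Fréchet subgradient. Theorem 5.1 shows that either $f$ is $C^{1,1}$ near $a$, or the graph of $\partial f$ has positive $(n+1)$-dimensional measure near $(a,a^*)$. Under the assumptions of [12] that graph is locally an $n$-dimensional Lipschitz manifold [16], so the second case cannot occur there.

Section 2 fixes the terminology. Sections 3, 4 and 5 deal in turn with the Aubin property, selections and dimension.

## 2. *Preliminaries*

In what follows, $U$ is a nonempty open subset of a real Banach space $X$, and $f:U\to\mathbb R\cup\{+\infty\}$. We write $B(x,r)$ for open balls and $\mathbb B_X$, $\mathbb B_{X^*}$ for the closed unit balls. The dual carries its norm topology. The Fréchet, limiting and Clarke subdifferentials are denoted by $\partial_F$, $\partial_L$ and $\partial_C$; see [2, 14]. For $x\in\operatorname{dom}f$ put
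$$d^-f(x;h):=\liminf_{w\to h,\ t\downarrow0}\frac{f(x+tw)-f(x)}t,\qquad \partial_Df(x):=\{x^*:\langle x^*,h\rangle\le d^-f(x;h)\ \ \forall h\in X\}.$$
The elements of $\partial_Df(x)$ are the *Dini subgradients*. All subdifferentials are empty outside $\operatorname{dom}f$, and $\partial_Ff\subset\partial_Df\subset\partial_Cf$.

Let $K_f(x)$ be the Clarke tangent cone to $\operatorname{epi}f$ at $(x,f(x))$. It is a convex cone contained in the epigraph of $d^-f(x;\cdot)$, and
$$\partial_Cf(x)=\{x^*:\langle x^*,h\rangle\le s\ \text{ for all }(h,s)\in K_f(x)\}.\tag{2.1}$$
If $p\in X^*$ and $f-p$ is $r$-Lipschitz near $x$, then $\partial_Cf(x)\subset p+r\mathbb B_{X^*}$. In particular $\partial_Cf(x)=\{Df(x)\}$ at points of strict Fréchet differentiability. A function is $C^1$ on an open set exactly when it is strictly Fréchet differentiable at each of its points.

We use Ekeland's principle in the following form. If $\psi$ is lsc and bounded below on a closed set, $\psi(y_0)<+\infty$ and $\lambda>0$, then some $y$ with $\psi(y)\le\psi(y_0)$ minimizes $\psi+\lambda\|\cdot-y\|$ on that set.

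**Definition 2.1.** Let $f$ be lsc. A mapping $\partial f:U\rightrightarrows X^*$ is an *admissible subdifferential* of $f$ if $\partial f\subset\partial_Cf$ and the following fuzzy minimization rule holds. Whenever $g:X\to\mathbb R$ is convex and Lipschitz, $y\in\operatorname{dom}f$ is a local minimizer of $f+g$, and $\eta>0$, there are $u,v\in B(y,\eta)$, $u^*\in\partial f(u)$ and a subgradient $v^*$ of $g$ at $v$ with
$$|f(u)-f(y)|<\eta\quad\text{and}\quad\|u^*+v^*\|<\eta.$$

The Clarke and Ioffe subdifferentials are admissible in every Banach space, by their exact sum rules. So are $\partial_F$ and $\partial_L$ in Asplund spaces [14, Theorem 2.33], and the proximal subdifferential in Hilbert spaces [3, Section 1.8].

A mapping $T:U\rightrightarrows X^*$ is *inner semicontinuous at* $(x,x^*)\in\operatorname{gph}T$ if $d(x^*,T(y))\to0$ as $y\to x$. It is *inner semicontinuous around* $(a,a^*)\in\operatorname{gph}T$ if this holds at all points of the graph in a neighbourhood of $(a,a^*)$. Clearly (1.1) implies the latter property for $\partial f$.

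**Definition 2.2.** For $h\in X$, let $R_h$ be the set of $x\in\operatorname{dom}f$ for which some $c\in\mathbb R$ satisfies
$$d^-f(x;h)\ge c\quad\text{and}\quad d^-f(x;-h)\ge-c.$$
We call $f$ *Baire subdifferentiable* on an open set $W\subset U$ if $R_h\cap O$ is nonmeagre for every $h\in X$ and every nonempty open $O\subset W$.

Each $R_h$ contains $\operatorname{Dom}\partial_Df$. Hence it suffices that $\operatorname{Dom}\partial_Df$ be nonmeagre in every nonempty open subset of $W$.

## 3. *Lipschitz-like properties of subdifferentials of lower semicontinuous functions*

We begin with the characterization announced in the introduction.

**Theorem 3.1.** *Let $f$ be lsc, and let $\partial f$ be an admissible subdifferential that is inner semicontinuous around $(a,a^*)\in\operatorname{gph}\partial f$. The following are equivalent:*

(a) *$f$ is of class $C^1$ near $a$;*

(b) *$a^*\in\partial_Ff(a)$, and $f$ is Baire subdifferentiable on a neighbourhood of $a$.*

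*If $\partial f$ has convex values, the condition $a^*\in\partial_Ff(a)$ may be omitted from* (b). *If* (1.1) *holds, then* (a) *and* (b) *are also equivalent to:*

(c) *$f$ is Fréchet differentiable near $a$, and $\|Df(x)-Df(y)\|\le\omega(\|x-y\|)$ for all $x,y$ near $a$.*

We need three lemmas. The first is a directional form of a familiar category argument; compare Zajíček [21] and Giles and Sciffer [7].

**Lemma 3.1.** *Let $f$ be lsc, $h\in X$ and $\varepsilon>0$. Let $O\subset U$ be open with $R_h\cap O$ nonmeagre. Then there are $y\in O$ and $c\in\mathbb R$ such that $|\langle y^*,h\rangle-c|\le\varepsilon$ for all $y^*\in\partial_Cf(y)$.*

*Proof.* For $c\in\mathbb Q$ and $k\in\mathbb N$, let $E_{c,k}$ be the set of $x\in O\cap\operatorname{dom}f$ such that
$$x+tw\in U\quad\text{and}\quad f(x+tw)\ge f(x)+ct-\varepsilon|t|\qquad\text{whenever }|t|<1/k,\ \|w-h\|<1/k.$$
These sets cover $R_h\cap O$, so one of them is dense in a nonempty open set $W\subset O$.

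Let $x\in W$ and $0<|t|<1/k$. Take $x_j\in E_{c,k}$ with $x_j\to x$, and use $w_j=h+(x-x_j)/t$ for large $j$. Lower semicontinuity gives
$$f(x+th)\ge f(x)+ct-\varepsilon|t|.$$
Applying this to $x+th$ and $-t$, we get
$$f(x+th)\le f(x)+ct+\varepsilon|t|\qquad\text{if }x,\ x+th\in W\text{ and }|t|<1/k.$$
Thus $(h,c+\varepsilon)$ and $(-h,-c+\varepsilon)$ belong to $K_f(y)$ for any $y\in W\cap\operatorname{dom}f$. Now apply (2.1). □

The second lemma is the main tool. It says that if the subgradients avoid a spherical shell surrounding a Fréchet subgradient, then locally they all lie inside the shell. The case $R=+\infty$ is the classical subgradient criterion for Lipschitz continuity (see [3]).

**Lemma 3.2.** *Let $f$ be lsc, $\partial f$ admissible, $x\in\operatorname{dom}f$, $p\in X^*$, $r\in\,]0,+\infty[$ and $R\in[r,+\infty]$. Assume that:*

(i) *either $R=+\infty$ or $\partial_Ff(x)\cap B(p,R)\ne\emptyset$;*

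(ii) *for some $\delta>0$, one has $\|u^*-p\|\notin\,]r-\delta,R+\delta[$ whenever $u^*\in\partial f(u)$, $\|u-x\|<\delta$ and $|f(u)-f(x)|<\delta$.*

*Then $f-p$ is finite and $r$-Lipschitz near $x$.*

*Proof.* Put $\phi:=f-p$. By (i) and lower semicontinuity, we can choose $\tau\in\,]0,\delta[$ such that $D:=x+\tau\mathbb B_X\subset U$ and
$$(r+\|p\|)\tau<\delta,\qquad f>f(x)-\delta\ \text{ on }D,\qquad\inf_D\phi>\phi(x)-R\tau.$$
If $R=+\infty$, replace it by a finite $R\ge r$ for which the last inequality holds; this preserves (ii). Choose $\theta\in\,]0,\tau[$ with $\inf_D\phi\ge\phi(x)-R\tau+4R\theta$, and put
$$\kappa(t):=\max\{rt,\ R(t-2\theta)\}.$$

Fix $z\in B(x,\theta)$ and let $\psi:=\phi+\kappa(\|\cdot-z\|)$. We claim that
$$\phi(z)\le\inf_D\psi.\tag{3.1}$$
Suppose not. Since $\psi(x)<\phi(x)+r\theta$, Ekeland's principle gives $y\in D$ that minimizes $\psi+\frac\delta2\|\cdot-y\|$ on $D$ and satisfies
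$$\psi(y)<\min\{\phi(z),\ \phi(x)+r\theta\}.$$
In particular $y\ne z$. From
$$\phi(x)-R\tau+4R\theta+R(\|y-x\|-3\theta)\le\psi(y)<\phi(x)+R\theta$$
we get $\|y-x\|<\tau$. Moreover $-\delta<f(y)-f(x)<r\theta+\|p\|\tau<\delta$.

So $y$ is a local minimizer of $f+g$, where $g:=-p+\kappa(\|\cdot-z\|)+\frac\delta2\|\cdot-y\|$ is convex and Lipschitz. Apply Definition 2.1 with $\eta<\delta/2$ so small that $v\ne z$, $\|u-x\|<\delta$ and $|f(u)-f(x)|<\delta$. By the convex sum rule,
$$v^*=-p+e^*+b^*,$$
where $\|b^*\|\le\delta/2$ and $e^*$ is a subgradient of $\kappa(\|\cdot-z\|)$ at $v$. That function is $R$-Lipschitz, and $\langle e^*,v-z\rangle\ge\kappa(\|v-z\|)\ge r\|v-z\|$. Hence $r\le\|e^*\|\le R$. As $\|u^*-p+e^*\|<\delta$, this contradicts (ii), and (3.1) is proved.

Since $\kappa(t)=rt$ on $[0,2\theta]$, (3.1) gives $\phi(z)\le\phi(z')+r\|z-z'\|$ for all $z,z'\in B(x,\theta)$. Taking $z'=x$ shows that $\phi$ is finite there. □

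**Lemma 3.3.** *Let $f$ be lsc and $\partial f$ admissible. Let $\sigma$ be an $X^*$-valued mapping, continuous near $a\in U$, with $\sigma(a)=a^*$. Then $f$ is $C^1$ near $a$, with $\partial f=\{Df\}=\{\sigma\}$ there, in each of the following cases:*

(a) *$\partial f(x)=\{\sigma(x)\}$ for all $x$ near $a$;*

(b) *$a^*\in\partial_Ff(a)$ and, for some $\rho>0$, $\partial f(x)\cap B(a^*,\rho)=\{\sigma(x)\}$ for all $x$ near $a$.*

*Proof.* (a) For $x$ near $a$ and any $r>0$, Lemma 3.2 applies with $p=\sigma(x)$ and $R=+\infty$. So $\sigma(x)$ is the strict derivative of $f$ at $x$.

(b) Near $a$ we have $\|\sigma-a^*\|<\rho/4$. Lemma 3.2 therefore applies at $a$ with $p=a^*$ and $r=R=\rho/2$. It gives $\partial f(x)\subset\partial_Cf(x)\subset B(a^*,\rho)$ for $x$ near $a$, and we are in case (a). □

A regularity condition on the reference subgradient plays a comparable role in the characterizations of prox-regularity [16] and variational convexity [18]. The passage from generic to everywhere single-valuedness in the next proof is modelled on the monotone case; see [10] and [8, Lemma 2.14].

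*Proof of Theorem 3.1.* If (a) holds, then $a^*\in\partial_Cf(a)=\{Df(a)\}$, and (b) follows.

Conversely, let $f$ be Baire subdifferentiable near $a$. Choose a ball $V=B(a^*,\rho')$ and an open neighbourhood $W$ of $a$ such that:

* $\partial f$ is inner semicontinuous at each point of its graph in $W\times V$;
* $\partial f(x)\cap V\ne\emptyset$ for all $x\in W$;
* $f$ is Baire subdifferentiable on $W$.

Let $x\in W$, $p,q\in\partial f(x)\cap V$, $h\in X$ and $\varepsilon>0$. For all $y$ in some open neighbourhood $O\subset W$ of $x$, the set $\partial f(y)$ meets both $B(p,\varepsilon)$ and $B(q,\varepsilon)$. Using the point $y$ given by Lemma 3.1, we obtain
$$|\langle p-q,h\rangle|\le2\varepsilon+2\varepsilon\|h\|.$$
Hence $p=q$. Thus $\partial f(x)\cap V=\{\sigma(x)\}$ on $W$, and $\sigma$ is continuous by inner semicontinuity.

If $a^*\in\partial_Ff(a)$, Lemma 3.3(b) gives (a). If instead $\partial f(x)$ is convex, then it equals $\{\sigma(x)\}$, because $\sigma(x)$ is isolated in it; so Lemma 3.3(a) gives (a).

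Finally, under (a) we have $\partial f(x)=\{Df(x)\}\subset B(a^*,\rho)$ for $x$ near $a$, and (1.1) becomes (c). Clearly (c) implies (a). □

**Remark 3.1.** Subregularity and subdifferential continuity, as assumed in [9, Theorem 5.1], give $\delta>0$ such that
$$\partial f(x)\cap B(a^*,\delta)\subset\partial_Ff(x)\quad\text{for all }x\text{ near }a.\tag{3.2}$$
By (1.1) the left side is nonempty near $a$, so (b) holds at once. Presubdifferentials that are not admissible are covered in Remark 4.1.

In several cases condition (b) requires no verification.

**Corollary 3.1.** *Suppose that one of the following holds:*

(a) *$X$ is Asplund, $\partial=\partial_F$, and $f$ is arbitrary;*

(b) *$X$ is Hilbert, $\partial$ is the proximal subdifferential, and $f$ is arbitrary;*

(c) *$X$ is any Banach space, $\partial=\partial_C$, $f$ is lsc, and $\operatorname{Dom}\partial_Df$ is residual in $U$.*

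*If $\partial f$ is inner semicontinuous around $(a,a^*)\in\operatorname{gph}\partial f$, then $f$ is $C^1$ near $a$. If* (1.1) *holds, then $f$ is $C^{1,\omega(\cdot)}$ near $a$.*

*Proof.* In cases (a) and (b), inner semicontinuity gives $\partial_Ff(x)\ne\emptyset$ for all $x$ near $a$. So $f$ is lsc and Baire subdifferentiable near $a$. In all three cases $\partial f$ is admissible near $a$ and has convex values, and Theorem 3.1 applies. □

Case (a) can also be reached through Zajíček's generic differentiability theorem [21]. It characterizes Asplund spaces, as the following variant of a construction of Fabian and Mordukhovich [6] shows.

**Proposition 3.1.** *If $X$ is not Asplund, there is a discontinuous lsc function $f:X\to\{0,1\}$ with $\partial_Ff(x)=\{0\}$ for all $x$.*

*Proof.* The space has an equivalent norm $|\cdot|$ that is nowhere Fréchet differentiable [5, Theorem I.5.3]. Let $f=1$ on its open unit ball and $f=0$ elsewhere. Every point is a local minimizer, and $f$ is locally constant off the unit sphere.

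Let $|x|=1$, $x^*\in\partial_Ff(x)$ and $c:=\langle x^*,x\rangle$. Testing with $(1+t)x$, $t>0$, gives $c\le0$. Testing with $y/|y|$ gives
$$\langle x^*,y\rangle\le c|y|+o(\|y-x\|)\quad\text{as }y\to x.$$
If $c<0$, then $|y|\le|x|+\langle x^*/c,y-x\rangle+o(\|y-x\|)$, and the convex function $|\cdot|$ would be Fréchet differentiable at $x$. Hence $c=0$, and the displayed inequality forces $x^*=0$. □

Both parts of Theorem 3.1(b) are needed, even when $\omega=0$.

**Example 3.1** (Rockafellar [17]). Let $E\subset\mathbb R$ be measurable, with both $E$ and its complement of positive measure in every interval. Put $g(t):=\int_0^t(2\cdot\mathbf 1_E-1)$. For $|c|<1$, the function $g(t)-ct$ is monotone on no interval, so its local minimizers are dense. Hence $\partial_Lg=\partial_Cg\equiv[-1,1]$. Since $g$ is differentiable almost everywhere, the category condition cannot be replaced by Fréchet subdifferentiability on a set of full measure.

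**Example 3.2.** Let $U=\,]0,1[^2$, let $S$ be the part of the Sierpiński carpet in $U$, and let $\ell(x)=x_1+x_2$. Put $f:=\ell$ on $S$, and $f:=\sup_P\ell$ on each removed open square $P$. Then $f\ge\ell$, with equality on $S$, and $f$ is locally constant on the dense open set $U\setminus S$. So $f$ is lsc and Baire subdifferentiable.

Each $x\in S$ is a limit of points $y\in S\setminus\{x\}$ with $y\le x$ coordinatewise. Otherwise a small punctured quadrant $\{y\le x:0<\|y-x\|<\varepsilon\}$, being connected, would lie in one removed square. That square would contain $(x_1-t,x_2)$ and $(x_1,x_2-t)$ for small $t>0$, and hence $x$ itself.

It follows that some unit vector $e\le0$ satisfies $\langle p,e\rangle\le\ell(e)\le-1$ for all $p\in\partial_Ff(x)$. Thus every Fréchet subgradient of $f$, and so every limiting one, is zero or has norm at least $1$. Each $x\in S$ is also a limit of centres of removed squares with sides tending to $0$, and along these centres $f\to f(x)$. Therefore
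$$\partial_Lf(x)\cap B(0,1)=\{0\}\quad\text{for all }x\in U.$$
So (1.1) holds at every $(a,0)$ with $\omega=0$. Yet $f$ is discontinuous at the lower left corner of each removed square, and these corners accumulate at every $a\in S$.

The same lemmas apply when the modulus in (1.1) is replaced by a constant.

**Theorem 3.2.** *Let $f$ be lsc, $\partial f$ admissible and $a^*\in\partial f(a)\cap\partial_Ff(a)$. Assume that $R_h$ is nonmeagre for every $h\in X$, that $0\le2\gamma<\rho$, and that*
$$\partial f(x)\cap B(a^*,\rho)\subset\partial f(y)+\gamma\mathbb B_{X^*}\quad\text{for all }x,y\in U.\tag{3.3}$$
*Then $f-a^*$ is finite and $2\gamma$-Lipschitz near $a$. Neither the constant $2\gamma$ nor the condition $2\gamma<\rho$ can be improved.*

*Proof.* Let $x^*\in\partial f(x)\cap B(a^*,\rho)$. Both $x^*$ and $a^*$ are within distance $\gamma$ of every $\partial f(y)$. Lemma 3.1 gives $|\langle x^*-a^*,h\rangle|\le2\gamma\|h\|+2\varepsilon$ for all $h$ and $\varepsilon$, so $\|x^*-a^*\|\le2\gamma$.

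Lemma 3.2, with $p=a^*$ and $r=R\in\,]2\gamma,\rho[$, now gives a ball $W$ about $a$ on which $f$ is finite and $\partial f\subset B(a^*,\rho)$. Hence $\partial f\subset a^*+2\gamma\mathbb B_{X^*}$ on $W$. By Lemma 3.2 with $R=+\infty$, the function $f-a^*$ is locally $r$-Lipschitz on $W$ for every $r>2\gamma$. As $W$ is convex, it is $2\gamma$-Lipschitz there.

For optimality, let $\gamma>0$, and let $E\subset[0,+\infty[$ be closed and nowhere dense, with right density $1$ at $0$. Put $g(t):=\gamma\operatorname{meas}(E\cap[0,|t|])$, and take $\partial=\partial_C$, $a=0$, $a^*=-\gamma$. The function $g$ is $\gamma$-Lipschitz and locally constant on a dense open set, so $0\in\partial_Cg(t)\subset[-\gamma,\gamma]$ for all $t$. Also $\partial_Fg(0)=[-\gamma,\gamma]$. Thus (3.3) holds for every $\rho$, while $(g(t)+\gamma t)/t\to2\gamma$ as $t\downarrow0$.

Now redefine $g$ to be $1$ on $]0,+\infty[$. Then $\partial_Fg(0)=\partial_Cg(0)=[-\gamma,+\infty[$, and (3.3) holds with $\rho=2\gamma$. This lsc function is discontinuous at $0$. □

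## 4. *Continuous-like selections of subdifferentials*

We turn to the selection theorem of [9]. Let $Q$ be dense in $U$ and let $T:Q\rightrightarrows X^*$. Following Deutsch and Kenderov [4], call $T$ *almost inner semicontinuous* at $x\in U$ if for each $\varepsilon>0$ there is $p_\varepsilon\in X^*$ with
$$T(y)\cap B(p_\varepsilon,\varepsilon)\ne\emptyset\quad\text{for all }y\in Q\text{ in a neighbourhood of }x.\tag{4.1}$$
This holds at every point of continuity of a selection of $T$. For $\beta>0$ put
$$\ell_\beta(x;h):=\liminf_{Q\ni y\to x}\ \sup\{\langle y^*,h\rangle:y^*\in T(y),\ \|y^*\|\le\beta\},$$
where $y=x$ is allowed if $x\in Q$, and $\sup\emptyset=-\infty$.

The eds property controls *all* sequences of nearby subgradients. The next definition controls only the lower limit $\ell_\beta$. We write $D^+$ for the upper right Dini derivative.

**Definition 4.1.** Let $U$ be convex, and let $f$ be lsc and finite on $Q$. We call $f$ *weakly eds with respect to $T$* if there is a set $D\subset\operatorname{dom}f$ with the following properties.

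(i) Each $x\in\operatorname{dom}f$ is the limit of a sequence $x_k\in D$ with $f(x_k)\to f(x)$.

(ii) For distinct $u,v\in D$, the function $\phi(t):=f(u+t(v-u))$ is finite and continuous on $[0,1]$.

(iii) For such $u,v$, every $\beta>0$ and every $c\in\mathbb R$, the image of
$$N:=\{t\in[0,1[\ :\ D^+\phi(t)<\ell_\beta(u+t(v-u);v-u)\}$$
under $t\mapsto\phi(t)-ct$ has empty interior.

**Proposition 4.1.** *Let $U$ be convex, and let $f$ be lsc and finite on $Q$. Then $f$ is weakly eds with respect to $T$ in each of the following cases:*

(a) *$\partial$ is a presubdifferential, $f$ is $\partial$-eds on $U$ relative to $\operatorname{Dom}\partial f$ in the sense of* [9, Definition 3.1], *and $T\subset\partial f$;*

(b) *$f$ is finite and continuous on $U$, the set $U\setminus Q$ is countable, and $T\subset\partial_Df$.*

*Proof.* (a) Take $D=U\cap\operatorname{Dom}\partial f$. It satisfies (i) by [9, Proposition 2.1]. Let $u,v\in D$ be distinct, $h=v-u$ and $\mu>0$. By the definition of eds functions, $\phi$ is finite and continuous, and locally absolutely continuous off a finite set. That definition also says that, for almost every $t$, each sequence $(x_k,x_k^*)\in\operatorname{gph}\partial f$ with $x_k\to x:=u+th$ admits $s>0$ with
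$$\limsup_k\langle x_k^*,x+sh-x_k\rangle\le s\,(\phi'(t)+\mu\|h\|).$$
If $\ell_\beta(x;h)>-\infty$, choose such a sequence with $\|x_k^*\|\le\beta$ and $\langle x_k^*,h\rangle\to\ell_\beta(x;h)$. This gives $\ell_\beta(x;h)\le\phi'(t)+\mu\|h\|$. Letting $\mu\downarrow0$ along a sequence, we see that $N$ is null. By absolute continuity, so is its image under $\phi(t)-ct$.

(b) Take $D=U$. If $x=u+th\in Q$, then $\ell_\beta(x;h)\le d^-f(x;h)\le D^+\phi(t)$. So $N$ is countable. □

**Theorem 4.1.** *Let $f$ be weakly eds with respect to $T$, and let $T$ be almost inner semicontinuous at $x\in U$. Then $f$ is strictly Fréchet differentiable at $x$, and $\|Df(x)-p_\varepsilon\|\le\varepsilon$ for every $p_\varepsilon$ satisfying* (4.1).

*In particular, if $\sigma:U\to X^*$ is continuous and $\sigma(y)\in T(y)$ for all $y\in Q$, then $f$ is $C^1$ on $U$ and $Df=\sigma$.*

The proof rests on Zygmund's monotonicity argument (see [19]). Dini derivatives along segments were used for subdifferential determination by Lassonde [11].

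*Proof.* Let $W\subset U$ be an open ball about $x$ on which (4.1) holds, and let $\beta=\|p_\varepsilon\|+\varepsilon$. Take distinct $u,v\in D\cap W$ and put $h=v-u$. Along $[u,v]$ we have
$$\ell_\beta(\cdot\,;h)\ge m:=\langle p_\varepsilon,h\rangle-\varepsilon\|h\|.$$
For $c<m$, the function $\psi(t):=\phi(t)-ct$ therefore satisfies $D^+\psi>0$ on $[0,1[\setminus N$.

Suppose $\psi(1)<\psi(0)$. Choose $s\in\,]\psi(1),\psi(0)[\setminus\psi(N)$, and let $t$ be the largest point with $\psi(t)=s$. Then $t\notin N$ and $D^+\psi(t)\le0$, a contradiction. Letting $c\uparrow m$, we get $f(v)-f(u)\ge m$.

Exchanging $u$ and $v$ and using (i), we see that $f-p_\varepsilon$ is $\varepsilon$-Lipschitz on $W\cap\operatorname{dom}f$. This set is dense in $W$ and $f$ is bounded on it, so $W\subset\operatorname{dom}f$ by lower semicontinuity. It follows that $\|p_\varepsilon-p_{\varepsilon'}\|\le\varepsilon+\varepsilon'$. Hence $p_\varepsilon$ converges as $\varepsilon\downarrow0$, and its limit is the strict derivative of $f$ at $x$. □

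**Remark 4.1.** In [9, Theorem 4.2], $f$ is eds and $\sigma(y)\in\partial f(x)+\rho(x,y)\mathbb B_{X^*}$ for $x,y\in Q$. The assumptions made there on $\rho$ give (4.1) for $T=\partial f$ at each point of $Q$, and at each point of $U$ in parts (c) and (d). That theorem thus follows from Theorem 4.1 and Proposition 4.1(a), the modulus being read off from the inclusion once $\partial f=\{Df\}$ on $Q$.

Under the assumptions of [9, Theorem 5.1], $f$ is Lipschitz near $a$ by [9, Lemmas 5.1 and 5.2]. By (3.2) and Proposition 4.1(b), Theorem 4.1 applies near $a$ to $T=\partial f\cap B(a^*,\min\{\delta,\rho\})$. This recovers that theorem for every presubdifferential included in $\partial_C$.

When Dini subgradients exist at every point, continuity of $f$ need not be assumed, and the only obstruction to smoothness can be named. Say that $f$ *jumps* at $z$ if there are $c>0$ and a nonempty open set $H\subset X$ such that
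$$z+th\in U\quad\text{and}\quad f(z+th)\ge f(z)+c\qquad\text{for all }h\in H,\ t\in\,]0,1].$$

**Theorem 4.2.** *Let $f:U\to\mathbb R$ be any function such that $\partial_Df:U\rightrightarrows X^*$ is almost inner semicontinuous at every point of $U$ (for instance, has a continuous selection on $U$). The following are equivalent:*

(a) *$f$ is $C^1$ on $U$;*

(b) *$f$ jumps at no point of $U$;*

(c) *no set $\partial_Cf(x)$, $x\in U$, contains a half-line.*

*If $X$ is Asplund and $\partial_Ff$ has nonempty values, they are also equivalent to:*

(d) *no set $\partial_Ff(x)$, $x\in U$, contains a half-line.*

*Proof.* The assumption implies that $\partial_Df$ has nonempty values. Clearly (a) implies (c) and (d).

*Step 1: (c) implies (b).* Suppose that $f$ jumps at $z$. Then $d^-f(z;\cdot)=+\infty$ on $H$, so the projection of $K_f(z)$ on $X$ is a convex cone missing an open ball. By separation, some $z^*\ne0$ is nonpositive on this cone. By (2.1), the nonempty set $\partial_Cf(z)$ contains a half-line with direction $z^*$.

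*Step 2: localization.* Assume from now on that (a) fails. For each $x$ we have $d^-f(x;0)\ge0$. So there is $\delta>0$ with $f(x+tw)\ge f(x)-t$ for $0<t\le\delta$ and $\|w\|\le\delta$. Consequently $f$ is lsc, and $U$ is covered by the sets
$$A_k:=\{x\in U:f(y)\ge f(x)-k\|y-x\|\ \text{ for all }y\in U\cap B(x,1/k)\}.$$
These are closed in $U$, by lower semicontinuity.

Let $G$ be the largest open subset of $U$ on which $f$ is continuous. By Theorem 4.1 and Proposition 4.1(b), applied on balls, $f$ is $C^1$ on $G$. Thus $S:=U\setminus G$ is nonempty.

Baire's theorem in $S$ gives $k$ and an open ball $W\subset U$, centred in $S$ and of diameter less than $1/k$, with $S\cap W\subset A_k$. By (4.1) we may shrink $W$ and find $L\ge k$ such that $\|Df\|\le L$ on $W\setminus S$. The restriction of $f$ to $S\cap W$ is $L$-Lipschitz; extend it to an $L$-Lipschitz function $g$ on $X$.

The function $F:=f-g$ is lsc on $W$, vanishes on $S\cap W$, and is locally $2L$-Lipschitz on $W\setminus S$. Since $W\not\subset G$, it is discontinuous at some $b\in S\cap W$. Fix $c$ with
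$$0<c<\limsup_{y\to b}F(y).$$

*Step 3: (b) fails.* Choose $y$ with $F(y)>c$ such that $d:=\|y-b\|<c/(8L)$ and $b+2d\mathbb B_X\subset W$. Then $y\notin S$. Apply Ekeland's principle to $\|\cdot-y\|$ on the nonempty closed set $S\cap(y+d\mathbb B_X)$. We get a point $z$ of this set such that the open convex petal (compare [15])
$$P:=\{w:\|w-y\|+\tfrac12\|w-z\|<\|z-y\|\}\subset B(y,d)$$
does not meet $S$. It contains $y$, and $]z,w]\subset P$ for every $w\in P$. For $w\in P$,
$$f(w)=F(w)+g(w)\ge(c-2Ld)+(f(z)-2Ld)\ge f(z)+c/2.$$
So $f$ jumps at $z$, with $H=P-z$.

*Step 4: (d) fails under the additional assumptions.* The lsc function $\psi:=\max\{F,c\}$ is discontinuous at $b$. By Lemma 3.2 with $\partial=\partial_F$ and $R=+\infty$, there are $z\in W$ and $z^*\in\partial_F\psi(z)$ with $\|z^*\|>2L$. Necessarily $z\in S$, so $F(z)=0$ and $\psi(z)=c$.

Take $x^*\in\partial_Ff(z)$ and $\lambda\ge0$, and let $w\to z$. If $F(w)\le c$, then $\psi(w)=\psi(z)$, so $\langle z^*,w-z\rangle\le o(\|w-z\|)$. If $F(w)>c$, then $f(w)-f(z)\ge c-L\|w-z\|$. In both cases
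$$f(w)-f(z)\ge\langle x^*+\lambda z^*,w-z\rangle-o(\|w-z\|).$$
Hence $x^*+\lambda z^*\in\partial_Ff(z)$ for all $\lambda\ge0$. □

The function $\mathbf 1_{]0,+\infty[}$ satisfies the assumption of Theorem 4.2 and jumps at $0$. The Cantor function shows that (b) no longer implies (a) if the selection is given only on a dense open set of full measure.

## 5. *Dimension of Lipschitz-like limiting subdifferentials*

In this section $X=\mathbb R^n$, the function $f$ is lsc, and $\mathcal H^s$ denotes Hausdorff measure. The category condition of Theorem 3.1 can then be replaced by a bound on the size of the graph.

**Theorem 5.1.** *Let $a^*\in\partial_Ff(a)$, and let $\partial_Lf$ be inner semicontinuous around $(a,a^*)$. Then at least one of the following holds:*

(a) *$f$ is $C^1$ near $a$;*

(b) *$\mathcal H^{n+1}(O\cap\operatorname{gph}\partial_Lf)>0$ for every neighbourhood $O$ of $(a,a^*)$.*

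*If $\partial_Lf$ satisfies* (1.1) *with linear $\omega$, then exactly one of them holds, and in case* (a) *the function is $C^{1,1}$ near $a$.*

The proof relies on an intermediate value property of $\partial_Lf$. For everywhere differentiable functions, a Darboux property of the gradient is due to Malý [13].

**Lemma 5.1.** *Let $p,q\in\partial_Lf(x)$, and let $\partial_Lf$ be inner semicontinuous at $(x,q)$. If $c\in\mathbb R^n$ and $\|p-c\|<r<\|q-c\|$, then some $v\in\partial_Lf(x)$ satisfies $\|v-c\|=r$.*

*Proof.* Suppose not. Recall that $u_k\to x$, $f(u_k)\to f(x)$ and $\partial_Lf(u_k)\ni u_k^*\to v$ imply $v\in\partial_Lf(x)$. By compactness, there is then $\delta>0$ such that $\big|\|u^*-c\|-r\big|\ge\delta$ whenever $u^*\in\partial_Lf(u)$, $\|u-x\|<2\delta$ and $|f(u)-f(x)|<2\delta$.

Choose $x_k\to x$ with $f(x_k)\to f(x)$, and $p_k\in\partial_Ff(x_k)$ with $p_k\to p$. For large $k$, Lemma 3.2 applies at $x_k$ with centre $c$ and $R=r$. It gives $\partial_Lf(x_k)\subset c+r\mathbb B_{\mathbb R^n}$. This contradicts $d(q,\partial_Lf(x_k))\to0$. □

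*Proof of Theorem 5.1.* Assume that (a) fails. Let $\varepsilon>0$ be so small that $\partial_Lf$ is inner semicontinuous at all points of its graph in $B(a,\varepsilon)\times V$, where $V:=B(a^*,\varepsilon)$.

If $\partial_Lf(x)\cap V$ had at most one element for every $x\in B(a,\varepsilon)$, it would define a continuous mapping near $a$, and Lemma 3.3(b) would give (a). So for some $x\in B(a,\varepsilon)$ it contains points $p,q$ with $d:=\|p-q\|>0$.

For all $y$ in an open neighbourhood $W\subset B(a,\varepsilon)$ of $x$, the set $\partial_Lf(y)\cap V$ meets both $B(p,d/3)$ and $B(q,d/3)$. By Lemma 5.1, $\partial_Lf(y)$ meets every sphere with centre $p$ and radius in $]d/3,2d/3[$. These spheres lie in $B(a^*,3\varepsilon)$. Hence the Lipschitz mapping $(y,v)\mapsto(y,\|v-p\|)$ sends
$$\operatorname{gph}\partial_Lf\cap\big(B(a,\varepsilon)\times B(a^*,3\varepsilon)\big)$$
onto a set containing the open subset $W\times\,]d/3,2d/3[$ of $\mathbb R^{n+1}$. As $\varepsilon$ is arbitrarily small, (b) follows.

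If (1.1) holds with linear $\omega$ and (a) holds, then $Df$ is Lipschitz near $a$ by Theorem 3.1. Its graph is then $\mathcal H^{n+1}$-null near $(a,a^*)$, which excludes (b). □

The exponent $n+1$ is optimal. With $g$ as in Example 3.1, the function $f(x)=g(x_1)$ has the constant limiting subdifferential $[-1,1]e_1$, whose graph has dimension $n+1$.

Lemma 5.1 also gives a selection theorem for the limiting subdifferential.

**Corollary 5.1.** *Suppose that $\partial_Lf$ has a continuous selection $\sigma$ on $U$. Then $f$ is $C^1$ on $U$ if and only if $\mathcal H^1(\partial_Lf(x))=0$ for every $x\in U$.*

*Proof.* Necessity is clear. Conversely, let $p\in\partial_Lf(x)$. By Lemma 5.1 with $c=p$ and $q=\sigma(x)$, the image of $\partial_Lf(x)$ under $\|\cdot-p\|$ contains $]0,\|p-\sigma(x)\|[$. This image is null, so $p=\sigma(x)$. Now apply Lemma 3.3(a). □
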